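\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[body={15.5cm,21cm},top=3cm]{geometry}
\numberwithin{equation}{section}
\allowdisplaybreaks
\DeclareMathOperator*{\esssup}{ess\,sup}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\oM}{\overline{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\As}[1]{$(\mathscr{A}#1)$}

\begin{document}
\title{Sharp stability exponents for multi-dimensional stochastic Riccati
equations with non-Markovian regime switching and uniformly convex cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
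We study the matrix-valued Riccati system of a stochastic linear-quadratic
problem with regime switching and bounded random coefficients. Chen and Luo
solved it for positive weights and small $DR^{-1}D^\top$. It is known to be
solvable whenever the cost is uniformly convex. Under this last assumption, we
show that the solution map is Lipschitz in $L^r$ for $r>K=\sqrt{1+L\gamma}$, and
H\"older of every order below $r/K$ for $1\le r\le K$. Here $L$ measures the
control in the noise, and $\gamma$ bounds the oscillation of the solution. For
positive weights with $DR^{-1}D^\top\le L$ and $0\le P\le\gamma$, we determine
the modulus of continuity for $1\le r\le K$: it is
$\eps^{r/K}\exp(c\sqrt{\log(1/\eps)})$. In that case we also prove a strict
comparison theorem with lower bound $\eps^{K}\exp(-c\sqrt{\log(1/\eps)})$. Over
these classes of systems, the exponents are sharp, and so are both correction
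factors, up to the value of $c$.
\end{abstract}

\section{Introduction}
Since the work of Wonham \cite{Won}, stochastic linear-quadratic (LQ, for short)
problems have been solved through Riccati equations. With random coefficients,
the Riccati equation is a matrix-valued backward stochastic differential equation
with quadratic growth. Bismut \cite{Bis} and Peng \cite{Pen} solved special
cases. Kohlmann and Tang \cite{KT} obtained further cases from a closedness
property under convergence of the coefficients. Tang \cite{Tan} settled the case
of positive weights, and Sun, Xiong and Yong \cite{SXY} replaced positivity by
uniform convexity of the cost.

Regime switching turns the equation into a coupled system, the extended
stochastic Riccati equation (ESRE, for short). Hu, Shi and Xu \cite{HSX} solved
it for a scalar state. Chen and Luo \cite{CL} proved existence for a
multi-dimensional state, assuming positive weights and
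\begin{equation}\label{small}
e^{-q_{ii}t}|D(t,i)R(t,i)^{-1}D(t,i)^\top|\le L_\sigma
\end{equation}
with a sufficiently small $L_\sigma$. Their proof uses $L^p$ estimates for
forward-backward equations that require such smallness; see \cite{MY,Yon}. Wen,
Li, Xiong and Zhang \cite{WLXZ} obtained solvability under uniform convexity
alone. More recently, Ding et al.\ \cite{DWXZ} treated indefinite problems with
jumps, and Zhang, Yang and Meng \cite{ZYM} treated degenerate problems. Huang et
al.\ \cite{HSWZ} studied the stability of an iteration for scalar equations in
the uniform distance.

The objective of this paper is to strengthen the existence theorem of \cite{CL}
to a well-posedness theorem with sharp rates. A perturbation that is uniformly
small is easily handled by comparing costs. The difficulty lies with
perturbations that are small only in mean, since the optimal state may be large
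on the rare event where the coefficients change. We show that the quantity
$DR^{-1}D^\top$ in \eqref{small}, which need not be small for existence, governs
this effect through one number $K$. For bounded coefficients and uniformly convex
costs, we find exactly which H\"older estimates in $L^r$ hold uniformly over the
class. For positive weights we go past the exponent. We find the modulus of
continuity at and below the critical value $r=K$, together with a reverse
inequality. We have not found these results in the literature. The existence
statement and the feedback formula are not new: they are due to \cite{WLXZ}, in a
formulation with jump martingales. We include a short derivation from \cite{SXY}
in the form we need.

Our approach has three ingredients. For indefinite weights, we test optimality
and convexity against the control multiplied by powers of a running maximum. This
follows the pattern of Moser's test functions and uses martingales of
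Az\'ema--Yor type \cite{AY}. For positive weights, we take Burkholder's function
\cite{Bur}, and its version with a negative exponent (compare \cite{AIPS}), at
the critical exponents. There it vanishes on the boundary of the relevant cone,
and we show that a regularized concave power of it still absorbs all lower order
terms. Finally, we build extremal systems by repeatedly restarting a local time
construction. The exponents $K^{\pm1}$ are those of Astala's area distortion
theorem \cite{Ast}, and one block of our example is a martingale analogue of
Faraco's staircase laminate \cite{Far}.

Section 2 states the results. Section 3 concerns solvability, and Section 4
estimates the optimal state and control. The stability theorems are proved in
Section 5, and their sharpness in Section 6.

\section{Formulation of the problem and main results}
Let $W$ be a one-dimensional Brownian motion. Let $\alpha$ be an independent
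Markov chain on $\mathcal M=\{1,\dots,\ell\}$ with generator $(q_{ij})$. We write
$(\F_t)$ and $(\F^W_t)$ for the augmented filtrations of $(W,\alpha)$ and $W$,
and $\E_t,\PP_t$ for conditioning on $\F_t$. To treat all initial regimes at
once, we take $\PP(\alpha_0=i)>0$ for every $i$. By independence, an inequality
between $\F^W_t$-measurable variables that holds on $\{\alpha_t=i\}$ then holds
almost surely.

Matrices carry the Frobenius norm, and $\mathbb S^n$ is the space of symmetric
$n\times n$ matrices. For $1\le q<\infty$, $\|\cdot\|_q$ is the norm of
$L^q(\Omega)$, and $q'$ is the conjugate exponent. For a process we put
$\|u\|_q=\|(\int|u|^2dt)^{1/2}\|_q$, integrating over the interval under
consideration. The progressive processes with $\|u\|_q<\infty$ form the space
$L^q_\F$. The essential supremum is $\|\cdot\|_\infty$.

For an $\mathbb R^m$-valued control $u\in L^2_\F$, the $\mathbb R^n$-valued state
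and the cost are
\begin{gather}
dX=(AX+Bu)dt+(CX+Du)dW,\qquad X(0)=x,\label{state}\\
J(x,i,u)=\E\Big[\ip{G(\alpha_T)X(T)}{X(T)}+\int_0^T\cC(X,u)dt\,\Big|\,
\alpha_0=i\Big],\notag
\end{gather}
where $\cC(X,u)=\ip{QX}{X}+2\ip{SX}{u}+\ip{Ru}{u}$. Along a state process, all
coefficients are evaluated at $(t,\alpha_t)$.

\medskip\noindent\textbf{Problem (SLQ).} Given $(x,i)$, minimize $J(x,i,u)$ over
$u\in L^2_\F$.

\medskip
We consider the following assumptions. The first two are those of \cite{CL}.
\begin{itemize}
\item[\As1] For each $i$, the processes $A,B,C,D,Q,S,R$ are bounded and
$\F^W$-progressive, and $G(i)$ is bounded and $\F^W_T$-measurable. The matrices
$Q,R,G$ are symmetric.
\item[\As2] $R\ge\delta I_m$ for some $\delta>0$, $Q-S^\top R^{-1}S\ge0$ and
$G\ge0$.
\item[\As3] There are $\delta>0$ and bounded $\F^W$-progressive processes
$R_0(i)\ge\delta I_m$ and $\Theta_0(i)$ such that, for all $i$ and $u$, with
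$X(0)=0$,
\[
J(0,i,u)\ge\E\Big[\int_0^T\ip{R_0(u-\Theta_0X)}{u-\Theta_0X}dt\,\Big|\,
\alpha_0=i\Big].
\]
\end{itemize}
Condition \As3 is equivalent to uniform convexity. Indeed, $X$ solves a linear
equation with bounded coefficients and input $u-\Theta_0X$, so $\|u\|_2$ is at
most a constant times $\|u-\Theta_0X\|_2$. Conversely, uniform convexity gives
\As3 with $R_0=\delta I_m$ and $\Theta_0=0$. No sign is imposed on $Q$, $R$ or
$G$. Condition \As2 implies \As3 with $R_0=R$ and $\Theta_0=-R^{-1}S$.

\subsection{The extended stochastic Riccati equation}
For $i\in\mathcal M$, with the argument $(t,i)$ suppressed, the ESRE is
\begin{equation}\label{ESRE}
\left\{\begin{aligned}
dP={}&-\Big[PA+A^\top P+C^\top PC+\Lambda C+C^\top\Lambda+Q\\
&\qquad+\sum_jq_{ij}P(t,j)-\Theta^\top\cR\Theta\Big]dt+\Lambda\,dW,
\qquad P(T,i)=G(i),\\
\cR={}&R+D^\top PD,\qquad
\Theta=-\cR^{-1}(B^\top P+D^\top PC+D^\top\Lambda+S).
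\end{aligned}\right.
\end{equation}

\begin{definition}\label{def}
A solution is an $\F^W$-progressive, $\mathbb S^n\times\mathbb S^n$-valued family
$(P(i),\Lambda(i))_{i\in\mathcal M}$ satisfying \eqref{ESRE}, with $P$ bounded
and continuous, $\int_0^T|\Lambda|^2dt<\infty$ a.s., and $\cR$ uniformly positive
definite. It is admissible if the feedback $u=\Theta X$, started at any time $t$
from any $\xi\in L^2(\F_t)$, yields a control in $L^2_\F$.
\end{definition}

The closed-loop equation is linear and $\int_0^T|\Theta|^2dt<\infty$ a.s. It
therefore has a unique continuous solution, and its fundamental matrix is
invertible.

\subsection{Main results}
Given a solution, let $L,\gamma>0$ be any numbers such that
\begin{equation}\label{Lg}
DR_0^{-1}D^\top\le LI_n,\qquad
\Gamma(t,i)\le P(t,i)\le\Gamma(t,i)+\gamma I_n
\end{equation}
for some deterministic matrices $\Gamma(t,i)\in\mathbb S^n$. Such numbers always
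exist, and they need not be small. Put
\[
K=\sqrt{1+L\gamma},\qquad p_+=\frac{2K}{K-1},\qquad p_-=-\frac{2}{K-1}.
\]
Under \As2 we use the special case
\begin{equation}\label{Lg2}
DR^{-1}D^\top\le LI_n,\qquad 0\le P\le\gamma I_n.
\end{equation}
For the admissible solution, comparison with the zero control shows that the
second condition in \eqref{Lg2} holds whenever
$\gamma\ge e^{(2\|A\|_\infty+\|C\|_\infty^2)T}(\|G\|_\infty+T\|Q\|_\infty)$.

The letter $c$ denotes a positive constant that may change from line to line. It
depends only on $T,n,m,(q_{ij}),\delta,L,\gamma$ and the bounds in \As1 and \As3.
Dependence on an exponent is shown by a subscript.

We compare two systems driven by the same $(W,\alpha)$. The second is marked by
primes, and $\Delta A=A'-A$, and so on. The distances between their data and
between their admissible solutions are
\begin{align*}
\rho=\max_i\Big\{&|\Delta G|+\int_0^T(|\Delta A|+|\Delta Q|)dt
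+\Big(\int_0^T(|\Delta B|^2+|\Delta C|^2+|\Delta S|^2)dt\Big)^{1/2}\\
&+\esssup_{t}(|\Delta D|+|\Delta R|)\Big\},\\
d_r=\max_i\Big\{&\big\|\sup_t|\Delta P(t,i)|\big\|_r+\|\Delta\Lambda(i)\|_r\Big\}.
\end{align*}
Note that $\rho$ is a bounded random variable.

\begin{theorem}\label{thA}
Let \As1 and \As3 hold.
\begin{itemize}
\item[(i)] ESRE \eqref{ESRE} has a unique admissible solution. It satisfies
$\cR\ge\delta I_m$, and $\int\Lambda\,dW$ is a BMO martingale. Under \As2, it is
the unique solution with $P\ge0$.
\item[(ii)] If two systems satisfy \As1, \As3 and \eqref{Lg} with the same
constants, then
\begin{align}
d_r&\le c_r\|\rho\|_r &&\text{for }K<r<\infty,\label{Lip}\\
d_r&\le c_{r,\vartheta}\|\rho\|_r^{\vartheta}
&&\text{for }1\le r\le K,\quad 0<\vartheta<r/K.\label{Hol}
\end{align}
\end{itemize}
\end{theorem}

Under the positivity assumption of \cite{CL}, we can describe the critical
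behaviour from both sides.

\begin{theorem}\label{thB}
Let two systems satisfy \As1, \As2 and \eqref{Lg2} with the same constants, and
let $0<\eps\le1/e$.
\begin{itemize}
\item[(i)] For $K<r\le K+1$, \eqref{Lip} holds with $c_r=e^{c/(r-K)}$. If
$1\le r\le K$ and $\|\rho\|_r\le\eps$, then
\begin{equation}\label{mod}
d_r\le\eps^{r/K}\exp\big(c\sqrt{\log(1/\eps)}\big).
\end{equation}
\item[(ii)] Suppose that only the terminal weights differ, and that
$G(i)-G'(i)\ge\chi I_n$ for all $i$, where $\chi\ge0$ is $\F^W_T$-measurable and
$\E\chi\ge\eps$. Then, for all $i$,
\begin{equation}\label{rev}
P(0,i)-P'(0,i)\ge\eps^{K}\exp\big(-c\sqrt{\log(1/\eps)}\big)I_n.
\end{equation}
\end{itemize}
\end{theorem}

\begin{theorem}\label{thC}
Let $T,L,\gamma>0$ and $\pi=\gamma/(K+1)$. There is $c_0>0$ with the following
property. For every sufficiently small $\eps$, there are two systems satisfying
\As1, \As2 and \eqref{Lg2}, with
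\[
n=m=1,\quad A=B=C=S=0,\quad R=1,\quad 0\le Q\le3\gamma/T,
\]
which differ only by $G-G'=\pi\mathbf 1_E$, where $\PP(E)=\eps$, and for which
\begin{equation}\label{ex1}
P(0,i)-P'(0,i)\ge\eps^{1/K}\exp\big(c_0\sqrt{\log(1/\eps)}\big).
\end{equation}
There is another such pair for which
\begin{equation}\label{ex2}
P(0,i)-P'(0,i)\le\eps^{K}\exp\big(-c_0\sqrt{\log(1/\eps)}\big).
\end{equation}
\end{theorem}

In these examples $\|\rho\|_r=\pi\eps^{1/r}$, and the bounds on the coefficients
do not depend on $\eps$. Hence, for $r\ge1$ and $0<\vartheta\le1$, the estimate
$d_r\le c_{r,\vartheta}\|\rho\|_r^\vartheta$ holds in the generality of
Theorem \ref{thA} \emph{if and only if} $\vartheta K<r$. Likewise, \eqref{mod}
and \eqref{rev} are optimal up to the value of $c$. Individual systems may of
course behave better. We do not prove \eqref{mod} or \eqref{rev} for indefinite
weights.

Our last theorem concerns Problem (SLQ) and supplies the estimates used above.

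\begin{theorem}\label{thD}
Under \As1 and \As3, the unique optimal control is $u=\Theta(t,\alpha_t)X$, and
the optimal value is $\ip{P(0,i)x}{x}$. Start this feedback at time $t$ from a
unit vector, and put $U=\sup_{[t,T]}|X|+(\int_t^T|u|^2ds)^{1/2}$.
\begin{itemize}
\item[(i)] Under \eqref{Lg}, we have $\E_t[U^p]\le c_p$ for $2<p<p_+$.
\item[(ii)] Under \As2 and \eqref{Lg2}, one can take $c_p=e^{c/(p_+-p)}$, and for
both signs
\begin{equation}\label{tail}
\PP_t\Big(\sup_{t\le s\le T}|X(s)|^{p_\pm}\ge e^N\Big)\le e^{-N+c\sqrt N},
\qquad N\ge1.
\end{equation}
\end{itemize}
\end{theorem}

\section{Solvability of the ESRE with regime switching}
The constants in this section do not depend on $L$ or $\gamma$.

\subsection{Auxiliary results}
We shall often use the standard estimate for \eqref{state} with initial value
$\xi$,
\begin{equation}\label{SDE}
\big\|\sup|X|\big\|_q\le c_q(\|\xi\|_q+\|u\|_q),\qquad1<q<\infty.
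\end{equation}
For a state on $[s,t]$ with $X(s)=\xi\in L^2(\F_s)$, we write
\[
\cJ_{s,t}(\xi,u)=\E\Big[\ip{P(t,\alpha_t)X(t)}{X(t)}+\int_s^t\cC(X,u)\Big].
\]

\begin{lemma}\label{verif}
Let \As1 hold and let $(P,\Lambda)$ be a solution on $[s,t]$, with any terminal
value. Then the BMO norm of $\int\Lambda\,dW$ is bounded in terms of the data
bounds and $\|P\|_\infty$. Moreover, for $u\in L^2_\F$,
\begin{equation}\label{square}
\cJ_{s,t}(\xi,u)=\E\ip{P(s,\alpha_s)\xi}{\xi}
+\E\int_s^t\ip{\cR(u-\Theta X)}{u-\Theta X}.
\end{equation}
\end{lemma}
\begin{proof}
The matrix $\bar P=P+\|P\|_\infty I_n$ is nonnegative, so
$\operatorname{tr}(\bar P\Theta^\top\cR\Theta)\ge0$. The drift of the bounded
process $|\bar P|^2$ is therefore at least $\frac12|\Lambda|^2$ minus a constant.
Localization gives the BMO bound.

By It\^o's formula, the drift of $\ip{P(\cdot,\alpha)X}{X}$, including the
compensator of its jumps, is $-\cC(X,u)+\ip{\cR(u-\Theta X)}{u-\Theta X}$. We
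localize and pass to the limit, using monotone convergence for the last term and
dominated convergence for the others.
\end{proof}

The only result on Riccati equations that we import is the following.

\begin{lemma}[{\cite[Theorem 6.1]{SXY}}]\label{one}
Suppose that there is one regime, that \As1 holds, and that the cost from $x=0$
is at least $\delta_0\|u\|_2^2$ for some $\delta_0>0$. Then \eqref{ESRE} has a
solution. For every $t$ and every bounded $\F_t^W$-measurable initial state, the
feedback $u=\Theta X$ is square integrable and optimal.
\end{lemma}

We also use an elementary fact. If a quadratic functional satisfies
$|\cJ(\xi,u)|\le c(\|\xi\|_2+\|u\|_2)^2$ and $\cJ(0,u)\ge c^{-1}\|u\|_2^2$, then
its minimizer $u^\xi$ in $u$ satisfies
\begin{equation}\label{elem}
\|u^\xi\|_2\le c\|\xi\|_2,\qquad|\cJ(\xi,u^\xi)|\le c\|\xi\|_2^2.
\end{equation}
Applying this to $\xi\mathbf 1_{\{|\xi|\le k\}}$ and letting $k\to\infty$ shows
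that the solution in Lemma \ref{one} is admissible. That lemma also applies on a
subinterval $[s,t]$: on $[0,s)$, set $R=I_m$ and all other coefficients to zero.

\subsection{Existence of the admissible solution}
\begin{proof}[Proof of Theorem \ref{thA}(i)]
\textbf{Step 1. (Uniqueness and a priori bounds)}
Suppose that an admissible solution exists on $[t,T]$. By \eqref{square},
$\E\ip{P(t',\alpha_{t'})\xi}{\xi}=\min_u\cJ_{t',T}(\xi,u)$ for $t'\ge t$. Take
$\xi=x\mathbf 1_E$ with $E\in\F_{t'}$. This determines $P$, and hence $\Lambda$.
Extending controls by zero to the left, we see from \As3 that \eqref{elem}
applies. Thus $\|P\|_\infty\le c$, independently of $t$.

Now let $s<t$. Extend a control on $[s,t]$ by zero before $s$ and by the feedback
after $t$. Then \As3 and \eqref{square} give
\begin{equation}\label{conv}
\cJ_{s,t}(0,u)\ge\E\int_s^t\ip{R_0(u-\Theta_0X)}{u-\Theta_0X}
\ge\delta_0\|u\|_2^2,
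\end{equation}
with $\delta_0>0$ independent of $s$ and $t$.

\textbf{Step 2. (Backward continuation)}
We extend the solution to $[s,t]$ when $h=t-s$ is below a threshold independent
of $t$. Starting from $t=T$, this proves existence.

Let $\cJ^i$ be the functional $\cJ_{s,t}$ with the regime frozen at $i$ and with
$\F^W$-progressive controls. Apply \eqref{conv} to $u\mathbf 1_{\{\alpha_s=i\}}$.
The chain jumps in $[s,t]$ with conditional probability at most $ch$, and the
cost given any path of the chain is at most $c\|u\|_2^2$ in absolute value. Hence
$\cJ^i(0,u)\ge(\delta_0-ch)\|u\|_2^2$.

Let $(\widehat P(j))_j$ be continuous, $\F^W$-adapted and symmetric, with
$\|\widehat P\|_\infty\le b$. Add $\sum_jq_{ij}\widehat P(j)$ to the weight
$Q(i)$ in $\cJ^i$. This changes the cost by at most
$cbh(\|\xi\|_2+\|u\|_2)^2$. If $(1+b)h$ is small, Lemma \ref{one} gives a Riccati
solution $(\mathcal T\widehat P)(i)$ for this problem. By \eqref{elem}, it is
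bounded by a constant independent of $b$, and we take $b$ to be that constant.
Given two inputs, insert the optimal control of each problem into the other. This
yields
\[
\|\mathcal T\widehat P_1-\mathcal T\widehat P_2\|_\infty
\le ch\|\widehat P_1-\widehat P_2\|_\infty.
\]
For small $h$, the fixed point of $\mathcal T$ solves \eqref{ESRE} on $[s,t]$.

To check admissibility, condition on a path of the chain with $k$ jumps between
the initial time and $t$. Applying \eqref{elem} and \eqref{SDE} between
successive jumps bounds the $L^2$ norm of the feedback control by $c^{k+1}$ times
that of the initial state. Given the past, the number of jumps is dominated by a
Poisson variable. The bound can therefore be squared and integrated.

\textbf{Step 3. (Short intervals and the bound on $\cR$)}
Let $\mathfrak a$ be the symmetric bilinear form of $\cJ_{s,t}(0,\cdot)$. Put
$I(u)=\int_s^tDu\,dW$ and
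\[
\mathfrak b(u,v)=\E\Big[\ip{P(t,\alpha_t)I(u)}{I(v)}+\int_s^t\ip{Ru}{v}\Big].
\]
If $X(s)=0$, then \eqref{SDE} and the Burkholder--Davis--Gundy (BDG) inequality
give $\|X(t)-I(u)\|_q\le c_q\sqrt h\|u\|_q$. The terms containing $Q$ and $S$
also carry a factor $\sqrt h$. Both forms thus extend to
$L^q_\F\times L^{q'}_\F$, and by \eqref{conv},
\begin{equation}\label{ab}
|\mathfrak a(u,v)-\mathfrak b(u,v)|\le c_q\sqrt h\|u\|_q\|v\|_{q'},\qquad
\mathfrak b(u,u)\ge\E\int_s^t\ip{R_0u}{u}-c\sqrt h\|u\|_2^2.
\end{equation}
Fix a bounded $u$ and sum the second inequality over a uniform partition of
$[0,T]$. We have $\|I(u)\|_4^2=O(h)$, and $t\mapsto P(t,\alpha_t)$ is continuous
in $L^2$. Replacing $P(t,\alpha_t)$ by $P(s,\alpha_s)$ on each interval therefore
changes the sum by $o(1)$. It\^o's isometry and $h\to0$ give
$\E\int_0^T\ip{(\cR-R_0)u}{u}\ge0$. Hence $\cR\ge R_0\ge\delta I_m$.

\textbf{Step 4. (Positive weights)}
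Under \As2, the admissible solution is nonnegative by Step 1. Conversely, take
any solution with $P\ge0$, and let $u=\Theta X$. The localized form of
\eqref{square} gives $\delta\|u+R^{-1}SX\|_2^2\le\|P\|_\infty\|\xi\|_2^2$. View
$u+R^{-1}SX$ as the input of the state equation. Then $\sup|X|\in L^2$, and so
$u\in L^2_\F$.
\end{proof}

\section{Optimal control of Problem (SLQ)}
We use two classical inequalities \cite{LLP} for a continuous adapted increasing
process $\mathsf A$ with $\mathsf A_0=0$.
\begin{itemize}
\item (Garsia) If $\E_t[\mathsf A_T-\mathsf A_t]\le\E_t\xi$ for all $t$, then
$\|\mathsf A_T\|_q\le q\|\xi\|_q$ for $q\ge1$.
\item (Lenglart) If $\mathsf B\ge0$ is continuous, adapted and increasing, and
$\E\mathsf A_\tau\le\E\mathsf B_\tau$ for all stopping times $\tau\le T$, then
$\E\mathsf A_T^{1/2}\le3\E\mathsf B_T^{1/2}$. We apply this only in the
filtration $\F^W$.
\end{itemize}

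\subsection{Two auxiliary inequalities}
The first inequality will replace the sign conditions on the weights.

\begin{lemma}\label{mart}
Let $p=2+2a>2$. Let $M$ be a continuous vector-valued martingale on $[s,t]$ with
$M_s=0$, whose running maximum $\oM$ of $|M|$ satisfies $\oM_t\in L^p$. Put
$M^{(b)}=\int_s^\cdot\oM^b\,dM$. For any random symmetric matrix $H$ with
$0\le H\le\gamma I$, we have at time $t$
\begin{equation}\label{mart1}
\E\big[\ip{HM^{(a)}}{M^{(a)}}-\ip{HM}{M^{(2a)}}\big]
\le\frac{\gamma a^2}{2a+1}\E|M^{(a)}|^2,\qquad
\E\oM^p\le p^2\E|M^{(a)}|^2.
\end{equation}
\end{lemma}
\begin{proof}
By BDG, the maxima of $M^{(a)}$ and $M^{(2a)}$ lie in $L^2$ and $L^{p'}$,
respectively. The local martingales whose means are taken below are therefore
dominated by integrable variables. Since $\oM$ grows only when $|M|=\oM$,
It\^o's formula gives
\begin{equation}\label{iso}
\E\ip{M}{M^{(2a)}}=\E|M^{(a)}|^2
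=\E\Big[\oM^{2a}|M|^2-\frac a{a+1}\oM^p\Big].
\end{equation}
We now argue pathwise. For $0<\theta\le1$, let $\tau_\theta$ be the first time at
which $|M|=\theta\oM_t$, and put $z(\theta)=M_t-M_{\tau_\theta}/\theta$.
Integration by parts gives, for $b>0$ and at time $t$,
\[
M^{(b)}=\oM^b\Big(M-b\int_0^1\theta^{b-1}M_{\tau_\theta}d\theta\Big)
=\oM^b\int_0^1\theta^b\big(M+bz(\theta)\big)d\theta.
\]
By Jensen's inequality,
\begin{align*}
\ip{HM^{(a)}}{M^{(a)}}
&\le\oM^{2a}\int_0^1\theta^{2a}\ip{H(M+az)}{M+az}d\theta\\
&\le\ip{HM}{M^{(2a)}}+\gamma a^2\oM^{2a}\int_0^1\theta^{2a}|z|^2d\theta.
\end{align*}
From $|M-z|=\oM$ we get $|z|^2=2\ip Mz+\oM^2-|M|^2$. Consequently,
\[
a^2\oM^{2a}\int_0^1\theta^{2a}|z|^2d\theta
=a\ip{M}{M^{(2a)}}-\frac{a(a+1)}{2a+1}
\Big(\oM^{2a}|M|^2-\frac a{a+1}\oM^p\Big).
\]
By \eqref{iso}, its mean is $\frac{a^2}{2a+1}\E|M^{(a)}|^2$. This proves the
first inequality. Integration by parts up to $\tau_1$ gives
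$|M^{(a)}_{\tau_1}|\ge\oM_t^{a+1}/(a+1)$, so the second follows from Doob's
inequality.
\end{proof}

Next let $p=p_\pm$, so that $p-1=\pm\frac{K+1}{K-1}$. On the cone
$\mathcal K=\{(\Phi,\Psi)\in\mathbb R^{2n}:\Phi\ne0,\ |p-1||\Psi|\le|\Phi|\}$,
consider Burkholder's function
\[
F(\Phi,\Psi)=\big(|\Phi|-|p-1||\Psi|\big)\big(|\Phi|\pm|\Psi|\big)^{p-1}.
\]
For $p>2$, the formula for $\ddot F$ below is Burkholder's \cite{Bur}. What we
need in addition is that $\dot F$ controls the directions in which $\ddot F$
degenerates.

\begin{lemma}\label{burk}
The function $F$ is $C^2$ near $\mathcal K$, and $0\le F\le|\Phi|^p$ on
$\mathcal K$. There is $c_1>0$, depending only on $K$, with the following
property. At a point of $\mathcal K$ with $|\Phi|=1$, the derivatives of $F$ in a
direction $(\varphi,\psi)$ with $|\varphi|\le|\psi|$ satisfy
\[
\ddot F\le0,\qquad\dot F^2-\ddot F\ge c_1|\psi|^2.
\]
\end{lemma}
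\begin{proof}
Put $a=|\Phi|$, $b=\pm|\Psi|$ and $\sigma=a+b$. Then $F=\sigma^p-pb\sigma^{p-1}$
and $F_b=-p(p-1)b\sigma^{p-2}$. Thus $F$ decreases in $|\Psi|$, which gives the
bounds. Its expansion at $b=0$ has no linear term, so $F$ is also $C^2$ at
$\Psi=0$. By continuity we may now assume $\Psi\ne0$.

Let $\varphi^\perp$ be the part of $\varphi$ orthogonal to $\Phi$. At $a=1$,
differentiation gives
\begin{align*}
\dot F&=p\sigma^{p-1}\dot a-p(p-1)b\sigma^{p-2}\dot\sigma,\\
-\ddot F&=p(p-1)\sigma^{p-2}(|\psi|^2-|\varphi|^2)
+p(p-2)\sigma^{p-1}|\varphi^\perp|^2+p(p-1)(p-2)b\sigma^{p-3}\dot\sigma^2.
\end{align*}
For either sign, the three terms are nonnegative, and $\frac2{K+1}\le\sigma\le2$.
So a multiple of $-\ddot F$ bounds $|\psi|^2-|\varphi|^2$, $|\varphi^\perp|^2$
and $|b|\dot\sigma^2$. By the first formula, a multiple of $\dot F^2-\ddot F$
bounds $\dot a^2$. Finally,
$|\psi|^2=(|\psi|^2-|\varphi|^2)+|\varphi^\perp|^2+\dot a^2$.
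\end{proof}

\subsection{Estimates for the optimal pair}
\begin{proof}[Proof of Theorem \ref{thD}]
Optimality, uniqueness and the value follow from \eqref{square} and
admissibility. Steps 1 and 2 prove (i), and Steps 3--5 prove (ii).

\textbf{Step 1. (A lower bound on short intervals)}
Let $2<p=2+2a<p_+$ and $\kappa=\gamma a^2/(2a+1)$. The condition $p<p_+$ means
$Ka<a+1$, which is equivalent to $\kappa L<1$. Since
$|Dw|^2\le L\ip{R_0w}{w}$, \eqref{ab} provides $\eta>0$ such that, for all small
$h=t-s$,
\begin{equation}\label{coer}
\mathfrak b(w,w)\ge\kappa\big(\|Dw\|_2^2+\eta^2\|w\|_2^2\big)+\eta^2\|w\|_2^2,
\qquad w\in L^2_\F.
\end{equation}
Given $0\ne u\in L^p_\F$, define
\[
M=\int_s^\cdot(Du,\eta u)\,dW\in\mathbb R^{n+m},\qquad
w=\oM^au,\qquad v=\oM^{2a}u.
\]
Then $\E|M^{(a)}_t|^2=\|Dw\|_2^2+\eta^2\|w\|_2^2$.

In $\mathfrak b(w,w)-\mathfrak b(u,v)$, the terms containing $R$ cancel. We may
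also subtract $\Gamma(t,\alpha_t)$ from $P(t,\alpha_t)$: conditionally on the
chain, It\^o's isometry shows that its two contributions are equal. Apply
Lemma \ref{mart} with $H=(P-\Gamma)(t,\alpha_t)\oplus0$. Together with
\eqref{coer}, this gives $\mathfrak b(u,v)\ge\eta^2\|w\|_2^2$.

By \eqref{mart1}, BDG and H\"older's inequality,
\[
\E\int_s^t\ip uv=\|w\|_2^2\ge c_p^{-1}\|u\|_p^p,\qquad
\|v\|_{p'}\le\|\oM_t\|_p^{p-2}\|u\|_p\le c_p\|u\|_p^{p-1}.
\]
We decrease $h$ once more and use \eqref{ab}. For all $\theta\in[0,1]$,
\begin{equation}\label{infsup}
\mathfrak a_\theta(u,v):=\theta\mathfrak a(u,v)+(1-\theta)\E\int_s^t\ip uv
\ge c_p^{-1}\|u\|_p\|v\|_{p'}>0.
\end{equation}

\textbf{Step 2. (Method of continuity)}
By \eqref{infsup}, the operators $L^p_\F\to(L^{p'}_\F)^*$ defined by
$\mathfrak a_\theta$ are bounded below, uniformly in $\theta$. The operator for
$\theta=0$ is onto. Indeed, by BDG and the Hahn--Banach theorem, every functional
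has the form $v\mapsto\E[\zeta\int v\,dW]$ with $\zeta\in L^p$. It is represented
by the $W$-integrand in the Kunita--Watanabe decomposition of $\zeta$, which lies
in $L^p_\F$ by BDG. The operator for $\theta=1$ is therefore an isomorphism, with
inverse bounded by $c_p$.

Let $\xi\in L^p(\F_s)$. The feedback control $u$ minimizes
$\cJ_{s,t}(\xi,\cdot)$. Hence $\mathfrak a(u,v)=\mathfrak l(v)$ for
$v\in L^2_\F$, where $\mathfrak l$ is linear and
$|\mathfrak l(v)|\le c_p\|\xi\|_p\|v\|_{p'}$ by \eqref{SDE}. This equation has a
solution in $L^p_\F$, and by \eqref{conv} it has only one solution in $L^2_\F$.
So $\|u\|_p\le c_p\|\xi\|_p$. We iterate over finitely many intervals, using
\eqref{SDE}. Taking the initial state $x\mathbf 1_E$, with $E$ known at the
initial time, proves (i).

\textbf{Step 3. (A change of variables)}
Assume \As2 and \eqref{Lg2}, and let $p=p_\pm$. Put $Y=P(\cdot,\alpha)X$ and
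$Z=\Lambda X+P(CX+Du)$. The feedback formula says that
$Ru=-(B^\top Y+D^\top Z+SX)$. Between jumps of the chain, It\^o's formula gives
\[
dY=-\Big(A^\top Y+C^\top Z+QX+S^\top u+\sum_jq_{\alpha j}P(j)X\Big)ds+Z\,dW.
\]
With $\Sigma=DR^{-1}D^\top$, define
\begin{align*}
\Phi&=LY+(K+1)X,&\varphi&=LZ-(K+1)\Sigma Z,\\
\Psi&=LY-(K-1)X,&\psi&=LZ+(K-1)\Sigma Z.
\end{align*}
The state $X$ never vanishes, and the eigenvalues of $LP$ lie in $[0,K^2-1]$. On
this interval, $|\lambda-K+1|\le\frac{K-1}{K+1}(\lambda+K+1)$. Hence
$(\Phi,\Psi)\in\mathcal K$ and $|X|\le|\Phi|\le c|X|$. Since
$0\le\Sigma\le LI_n$,
\[
|\psi|^2-|\varphi|^2=4K\ip{\Sigma Z}{LZ-\Sigma Z}\ge0,\qquad|\psi|\ge L|Z|.
\]
Between jumps, the drift of $(\Phi,\Psi)$ is thus bounded by $c(|\Phi|+|\psi|)$.
Its diffusion coefficient differs from $(\varphi,\psi)$ by at most $c|\Phi|$.

\textbf{Step 4. (A Lyapunov function at the critical exponent)}
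For $0<\theta\le\frac12$ and a constant $\eta\in(0,1]$ to be fixed, put
\[
f=F+\eta\theta|\Phi|^p,\qquad\mathcal V=f^{1-\theta}.
\]
We claim that the drift of $\mathcal V(\Phi,\Psi)$ is at most
$c\mathcal V/\theta$, with $c$ independent of $\theta$. By homogeneity, it is
enough to check this at $|\Phi|=1$. There $\eta\theta\le f\le2$, and
\[
\ddot{\mathcal V}=(1-\theta)f^{-\theta}\Big(\ddot f-\frac\theta f\dot f^2\Big).
\]
Let $\mu=\theta/(2F+2\theta)$, so that $\theta/3\le\mu\le1/2$. In the direction
$(\varphi,\psi)$ we have $\ddot f\le\ddot F+c\eta\theta|\psi|^2$ and
$\dot f^2\ge\frac12\dot F^2-c\eta^2\theta^2|\psi|^2$. Lemma \ref{burk} gives
\[
\ddot f-\frac\theta f\dot f^2
\le\ddot F-\mu\dot F^2+c\eta\theta|\psi|^2
\le(-c_1\mu+c\eta\theta)|\psi|^2\le-\frac{c_1}2\mu|\psi|^2,
\]
once $\eta$ is fixed small enough, independently of $\theta$.

Since $\theta/f\le1/\eta$, the quadratic form $\ddot f-\theta\dot f^2/f$ is
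bounded uniformly in $\theta$. The drift of $(\Phi,\Psi)$ and the remainder in
its diffusion coefficient therefore contribute at most
$cf^{-\theta}(1+|\psi|)$. Jumps have bounded intensity and leave $X$ unchanged,
so their compensator contributes at most $c\le2cf^{-\theta}$. The total drift is
at most
\[
f^{-\theta}\Big(-\frac{c_1}8\mu|\psi|^2+c|\psi|+c\Big)
\le\frac{cf^{-\theta}}{\mu}\le\frac{2cf^{1-\theta}}{\eta\theta}.
\]
This proves the claim.

\textbf{Step 5. (Tails and moments)}
By Step 4, $e^{-c(s-t)/\theta}\mathcal V(\Phi_s,\Psi_s)$ is a nonnegative local
supermartingale. Its initial value is at most $c$, and
$\mathcal V\ge c^{-1}\theta|X|^{p(1-\theta)}$. The maximal inequality gives
\[
\PP_t\big(\sup_s|X(s)|^p\ge e^N\big)\le c\theta^{-1}e^{c/\theta-(1-\theta)N}.
\]
The choice $\theta=1/(2\sqrt N)$ proves \eqref{tail}.

Now let $2<p=(1-\theta)p_+$ with $\theta>0$. Integrating \eqref{tail} and using
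$c\sqrt N\le\theta N/2+c^2/(2\theta)$, we get $\E_t\sup|X|^p\le e^{c/\theta}$. By
\eqref{elem}, $\E_s\int_s^T|u|^2\le c|X(s)|^2$ for $s\ge t$. Garsia's inequality
with exponent $p/2$, applied on each event of $\F_t$, gives the same bound for
$\E_t(\int_t^T|u|^2)^{p/2}$.
\end{proof}

\section{Stability of the ESRE}
\begin{proof}[Proof of Theorem \ref{thA}(ii) and Theorem \ref{thB}]
\textbf{Step 1. (Estimate of $\Delta P$)}
Let $r>K$ and $r_0=(r+K)/2$. Define $p$ and $q$ by
\[
\frac1q=\frac12\Big(\frac1K-\frac1{r_0}\Big),\qquad
\frac2p=1-\frac1K+\frac1q.
\]
Then $2<p<p_+$ and $1/r_0+1/q+2/p=1$.

Let $(X,u)$ be the optimal pair of the primed system, started at time $t$ from a
unit vector $x$, and let $U$ be as in Theorem \ref{thD}. This pair solves the
unprimed equation \eqref{state} with the additional drift
$b=\Delta A\,X+\Delta B\,u$ and the additional diffusion coefficient
$\sigma=\Delta C\,X+\Delta D\,u$. The drift of $\ip{P(\cdot,\alpha)X}{X}$ is
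therefore at least
\[
-\cC(X,u)+2\ip{PX}{b}+2\ip{\Lambda X+P(CX+Du)}{\sigma}+\ip{P\sigma}{\sigma}.
\]
By the definition of $\rho$,
\[
\int_t^T|b|+\Big(\int_t^T|\sigma|^2\Big)^{1/2}\le c\rho U,\qquad
\int_t^T|\cC'(X,u)-\cC(X,u)|\le c\rho U^2.
\]
Put $\mathcal Z=1+\sum_i(\int_t^T|\Lambda(i)|^2)^{1/2}$. The energy inequalities
for BMO martingales \cite{Kaz} state that
$\E_t(\int_t^T|\Lambda|^2)^j\le j!\,c^j$ for integers $j\ge1$. They give
$\E_t[\mathcal Z^q]^{1/q}\le c\sqrt q$. In particular, $\mathcal ZU^2$ is
integrable. Localization and H\"older's inequality now yield
\[
\ip{(P-P')(t,\alpha_t)x}{x}\le c\,\E_t[\rho\mathcal ZU^2]
\le c\sqrt q\,c_p^{2/p}\,\E_t[\rho^{r_0}]^{1/r_0},
\]
where $c_p\ge1$ is the constant of Theorem \ref{thD}. The same holds with the two
systems exchanged.

Let $\Xi_t$ be the right-hand side, with $c$ large enough. It is continuous and
$\F^W$-adapted, and we write $\Xi^*$ for its running maximum. For every regime,
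\begin{equation}\label{Xi}
|\Delta P|\le\Xi,\qquad|\Delta D|+|\Delta R|\le\Xi\ \text{ a.e.},\qquad
\rho\le\Xi_T.
\end{equation}
The middle inequality holds because its left side is adapted and at most $\rho$.
By Doob's inequality,
\begin{equation}\label{Doob}
\|\Xi_T^*\|_r\le c\sqrt q\,c_p^{2/p}\frac r{r-r_0}\|\rho\|_r.
\end{equation}

\textbf{Step 2. (Estimate of $\Delta\Lambda$)}
Fix $i$. Put $\zeta=1+|\Lambda|+|\Lambda'|$ and
$\mathsf A=\int_0^\cdot(\Xi^*\zeta)^2dt$. Let $g$ be the bracket in \eqref{ESRE}.
Since $\cR,\cR'\ge\delta I_m$, \eqref{Xi} gives
\[
|\Delta g|\le c\big[|\Delta A|+|\Delta Q|
+\zeta(|\Delta B|+|\Delta C|+|\Delta S|+|\Delta\Lambda|)+\zeta^2\Xi\big].
\]
It\^o's formula for $|\Delta P|^2$ and Young's inequality imply
\[
\frac12\int_0^T|\Delta\Lambda|^2dt\le c(\Xi_T^*)^2+c\mathsf A_T
+2\Big|\int_0^T\operatorname{tr}(\Delta P\,\Delta\Lambda)dW\Big|.
\]
Raise this to the power $r/2$ and take expectations. By BDG, the last term
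contributes at most $c_r\|\Xi_T^*\|_r^{r/2}\|\Delta\Lambda\|_r^{r/2}$. Since
$\|\Delta\Lambda\|_r<\infty$, we obtain
\[
\|\Delta\Lambda\|_r^r\le c_r\big(\|\Xi_T^*\|_r^r+\E\mathsf A_T^{r/2}\big).
\]
For an $\F^W$-stopping time $\tau\le T$, integration by parts and the bound
$\E_s\int_s^T\zeta^2\le c$ give
$\E_t[\mathsf A_\tau-\mathsf A_{t\wedge\tau}]\le c\,\E_t(\Xi^*_\tau)^2$. Garsia's
inequality yields $\E\mathsf A_\tau^r\le c_r\E(\Xi_\tau^*)^{2r}$. Lenglart's
inequality then yields $\E\mathsf A_T^{r/2}\le c_r\|\Xi^*_T\|_r^r$. Hence
$d_r\le c_r\|\Xi^*_T\|_r$, and this constant stays bounded for $r\in(K,K+1]$.
Together with \eqref{Doob}, this proves \eqref{Lip}.

For $K<r\le K+1$, the numbers $1/q$, $p_+-p$ and $r-r_0$ are all comparable to
$r-K$. Under \As2 and \eqref{Lg2}, Theorem \ref{thD}(ii) therefore gives
\eqref{Lip} with the constant $e^{c/(r-K)}$.

\textbf{Step 3. (The range $r\le K$)}
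Let $1\le r\le K<r_1$. Since $\rho$ is bounded,
\[
d_r\le d_{r_1}\le c_{r_1}\|\rho\|_{r_1}\le c\,c_{r_1}\|\rho\|_r^{r/r_1}.
\]
Taking $r_1=r/\vartheta$ proves \eqref{Hol}. For \eqref{mod}, put
$\nu=\log(1/\eps)$ and take $r_1=K+\nu^{-1/2}$. Then $c_{r_1}=e^{c\sqrt\nu}$ and
$\eps^{r/r_1}\le\eps^{r/K}e^{\sqrt\nu}$.

\textbf{Step 4. (The reverse inequality)}
Let $X$ be the unprimed optimal state started at time $0$ from a unit vector $x$.
Using its control in the primed problem gives
\[
\ip{(P-P')(0,i)x}{x}\ge\E\big[\chi|X(T)|^2\,\big|\,\alpha_0=i\big].
\]
We have $\chi\le\gamma$, because $G\le\gamma I_n$ and $G'\ge0$. Take
$N=\nu+c'\sqrt\nu$, with $c'$ so large that the right side of \eqref{tail} is at
most $\eps/(2\gamma)$ for all $\nu\ge1$. By \eqref{tail} with $p_-$, we have
$|X(T)|^2\ge e^{-(K-1)N}$ outside an event of at most this conditional
probability. The expectation above is thus at least $\frac\eps2e^{-(K-1)N}$,
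which proves \eqref{rev}.
\end{proof}

\section{Sharpness of the estimates}
\begin{proof}[Proof of Theorem \ref{thC}]
Our coefficients will not depend on the regime. Since $\sum_jq_{ij}=0$, it is
enough to consider
\begin{equation}\label{scalar}
dP=\Big(\frac{D^2\Lambda^2}{1+D^2P}-Q\Big)dt+\Lambda\,dW.
\end{equation}
We construct $D$, $Q$ and a $[0,\gamma]$-valued solution $P$ forward in time, and
then set $G=P(T)$. By Theorem \ref{thA}(i), this is the admissible solution. Let
$p=p_\pm$. The upper sign will give \eqref{ex1}, and the lower sign \eqref{ex2}.
Note that $L\pi=K-1$.

\textbf{Step 1. (One block)}
On an interval $[t_0,t_1)$, let $\beta_t=\int_{t_0}^t(t_1-s)^{-1/2}dW_s$. This is
a time-changed Brownian motion with infinite total variance. Define the
increasing process $\lambda$ by Tanaka's formula
$|\beta|=\int\operatorname{sgn}(\beta)d\beta+2\lambda$, and put
\[
\zeta=1\pm\lambda,\qquad\tau=\inf\{t:|\beta_t|=2\zeta_t/|p|\}.
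\]
Since $\lambda$ grows only when $\beta=0$, the process
$\zeta^p-\frac{|p|}2\zeta^{p-1}|\beta|$ is a local martingale as long as
$\zeta>0$. It starts at $1$ and vanishes at $\tau$. For $z>1$, let $\sigma_z$ be
the first time at which $\zeta^p=z$. Then $\sigma_z<t_1$ and
$\beta_{\sigma_z}=0$. The local martingale is bounded up to $\tau\wedge\sigma_z$,
so $\PP(\sigma_z<\tau)=1/z$.

It follows that $\tau<t_1$ and $\zeta_\tau>0$ a.s., and that $p\log\zeta_\tau$ is
a standard exponential variable. The symmetry $\beta\mapsto-\beta$ shows that the
sign of $\beta_\tau$ is fair and independent of $\zeta_\tau$.

On $[t_0,\tau]$, set $Q=0$ and
\[
D=\sqrt L\,\mathbf 1_{\{\beta>0\}},\qquad X=\zeta\mp\beta^+,\qquad
LY=(K-1)\zeta\pm(\beta^+-K\beta^-).
\]
By Tanaka's formula,
\[
dX=\mp\mathbf 1_{\{\beta>0\}}d\beta,\qquad
L\,dY=\pm(\mathbf 1_{\{\beta>0\}}+K\mathbf 1_{\{\beta\le0\}})d\beta.
\]
Thus $dY=Z\,dW$ and $dX=-D^2Z\,dW$ for some $Z$. When $\beta=0$, we have
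$(X,Y)=(\zeta,\pi\zeta)$. At the two exit values, $(X,Y)$ is given by
\[
\begin{array}{c|cc}
&\beta=2\zeta/|p|&\beta=-2\zeta/|p|\\\hline
p=p_+&(\zeta/K,\ \gamma\zeta/K)&(\zeta,\ 0)\\
p=p_-&(K\zeta,\ 0)&(\zeta,\ \gamma\zeta)
\end{array}
\]
and in between, $X$ and $Y$ are affine in $\beta$ on each side of $0$. So $X>0$
and $P:=Y/X\in[0,\gamma]$.

It\^o's formula shows that $P$ solves \eqref{scalar} with
$\Lambda X=(1+D^2P)Z$, and that $X$ is its closed-loop state. On $[\tau,t_1]$ we
set $D=Q=0$ and keep $P$ constant. The block takes $P$ from $\pi$ to $0$ or
$\gamma$, each with probability $\frac12$. In the second case,
$X_\tau^p\ge K^{-|p|}\zeta_\tau^p$.

\textbf{Step 2. (Restarting the block)}
Divide $[0,T]$ into $k$ stages, each made of three intervals of length $T/(3k)$.
A stage starts with $P=\pi$ and proceeds as follows.
\begin{itemize}
\item[(a)] Run the block of Step 1. If it ends at $P=0$, stop.
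\item[(b)] Take $D=0$ and $Q=3(\gamma-\pi)/T$. Then $P$ decreases linearly from
$\gamma$ to $\gamma-(\gamma-\pi)/k$.
\item[(c)] Take $D=Q=0$ and $P=\gamma-(\gamma-\pi)\PP_t(O)$. Here $O$ is an event
of probability $1/k$, determined by the increments of $W$ on this interval. If
$O$ fails, stop. Otherwise $P$ is back at $\pi$.
\end{itemize}
After stopping, we set $D=Q=0$ and keep $P$ constant. Equation \eqref{scalar}
holds throughout.

Let $E_0$ be the event that we never stop. Then $\PP(E_0)=(2k)^{-k}$, and $G=\pi$
on $E_0$. Let $X$ now be the optimal state on $[0,T]$ with $X(0)=1$. It moves only
during the blocks. On $E_0$ we therefore have $X(T)^p\ge K^{-|p|k}e^{\xi}$, where
$\xi$ is, conditionally on $E_0$, a sum of $k$ independent standard exponential
variables.

Choose
\[
\nu=\log(1/\eps),\qquad k=\Big\lfloor\sqrt{\nu/(2e^2K^{|p|})}\Big\rfloor,\qquad
N=\nu+k+|p|k\log K.
\]
For large $\nu$,
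\[
\PP\big(E_0,\ X(T)^p\ge e^{\nu+k}\big)
\ge(2k)^{-k}e^{-N}\frac{N^{k-1}}{(k-1)!}
\ge\frac\eps N\Big(\frac{\nu}{2eK^{|p|}k^2}\Big)^k
\ge\frac{\eps e^k}N\ge\eps.
\]
Since $\F^W_T$ is atomless, this event contains some $E\in\F_T^W$ with
$\PP(E)=\eps$.

\textbf{Step 3. (The perturbation)}
Put $G'=G-\pi\mathbf 1_E\ge0$. Comparison of the costs gives
$0\le P'\le P\le\gamma$. Let $u$ be the unprimed optimal control. For
$v\in L^2_\F$, write $I(v)=\int_0^TDv\,dW$. We average over the initial regime
and omit it from the notation. The optimality of $u$ gives
\[
J'(1,u+v)=P(0)-\pi\E[\mathbf 1_EX(T)^2]
-2\pi\E[\mathbf 1_EX(T)I(v)]+J'(0,v),
\]
and $J'(0,v)\ge\|v\|_2^2\ge L^{-1}\E I(v)^2$. Taking $v=0$ for one bound and
completing the square for the other, we obtain
\[
\pi\E[\mathbf 1_EX(T)^2]\le P(0)-P'(0)\le(\pi+L\pi^2)\E[\mathbf 1_EX(T)^2].
\]
On $E$ we have $X(T)^2\ge e^{(1-1/K)(\nu+k)}$ if $p=p_+$, and
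$X(T)^2\le e^{-(K-1)(\nu+k)}$ if $p=p_-$. In the two cases, respectively,
\[
P(0)-P'(0)\ge\pi\eps^{1/K}e^{(1-1/K)k},\qquad
P(0)-P'(0)\le K\pi\eps^Ke^{-(K-1)k}.
\]
Since $k$ is comparable to $\sqrt\nu$, this proves \eqref{ex1} and \eqref{ex2}.
\end{proof}

\end{document}
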